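# A short proof that linear PCFGs are tight almost everywhere

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilities that a probabilistic context-free grammar assigns to its finite trees need not add up to one. Cohen and Johnson (2013) showed that if no nonterminal can derive two copies of itself, then this failure has probability zero under every continuous prior. This paper gives a short proof of their theorem, and of their stronger statement about individual parameter vectors. We treat one nonterminal as a terminal, apply induction, and sum a geometric series. The proof uses only finite trees and relies on no results about matrices, Markov chains or branching processes.

## 1 Introduction

A Probabilistic Context-Free Grammar (PCFG) is normalized locally: the probabilities of the rules for each nonterminal add up to one. It is called *tight* when the probabilities of its finite trees also add up to one, which can fail (Booth and Thompson, 1973). Maximum likelihood estimation always produces a tight grammar (Chi and Geman, 1998; see Bottou and Viegas, 2026, for a recent proof for relative-frequency estimates). A Bayesian prior, by contrast, may give positive mass to non-tight grammars.

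Cohen and Johnson (2013) identified a class of grammars, which they call *linear*, for which continuous priors never do so. Their main theorem (their Proposition 1) follows from a tightness criterion for a fixed parameter vector (their Lemma 1). We prove both from the definitions.

Earlier work offers two routes to this criterion:

1. The *spectral* route is the one Cohen and Johnson take. They form the matrix of expected nonterminal counts and bound the diagonal of its powers by splitting derivations into cycles. They then pass from traces to the leading eigenvalue, and apply the theorem that subcritical grammars are tight (Wetherell, 1980). Sevastyanov's more general extinction theorem (see Harris, 1963) also requires an eigenvalue bound.

2. The *component* route is suggested by Etessami and Yannakakis's (2009) analysis of recursive Markov chains. One writes polynomial equations for the termination probabilities and splits the nonterminals into strongly connected components. One then checks that each component's equations are linear in its own variables, and works upward through the components, solving an absorption problem for a finite Markov chain in each.

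Our proof removes a single, arbitrary nonterminal at a time. There is no matrix to estimate, no component structure to identify and no system of equations to solve. The calculation reduces to

$$p + (1-p)p + (1-p)^2p + \cdots = 1 \qquad (0<p\le 1).$$

The decomposition behind this is classical. Eliminating one symbol at a time goes back to Kleene (1956) for automata, and treating nonterminals as terminals is a standard device for grammars (see, e.g., Gruska, 1971). In formal language theory the grammars considered here are called *nonexpansive* (Yntema, 1967; Ginsburg and Spanier, 1968), and their commutative generating functions are known to be rational (Kuich, 1970; Luttenberger and Schlund, 2011; Ganty and Gutiérrez, 2018). Rationality alone does not give tightness. Our contribution is the observation that tightness of the smaller grammar supplies exactly the normalization that makes the geometric series sum to one. None of the cited results is used in the proof.

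## 2 PCFGs, tightness and priors

A context-free grammar $G=(T,N,S,R)$ has finite, disjoint sets $T$ of terminals and $N$ of nonterminals, a start symbol $S\in N$, and a finite set $R$ of rules $A\to\beta$, where $A\in N$ and $\beta\in(N\cup T)^*$. No normal form is assumed. We write $R_A$ for the rules with left-hand side $A$, and $A\Rightarrow^+\beta$ if $A$ derives $\beta$ in one or more steps.

A PCFG $(G,\Theta)$ gives each rule $r$ a probability $\theta_r\ge0$, with $\sum_{r\in R_A}\theta_r=1$ for each $A\in N$. An *$A$-tree* is a finite derivation tree with root $A$ in which every nonterminal node is expanded. The *weight* of a tree is the product of the probabilities of its rules, counted with multiplicity. Let $Z_A$ be the total weight of all $A$-trees. The PCFG is *tight* if $Z_S=1$. All our sums have nonnegative terms, so they may be regrouped freely.

The vector $\Theta$ ranges over a product of simplices, one for each nonterminal. A prior is *continuous* if it has a density with respect to Lebesgue measure on this product, as Dirichlet and logistic normal priors do. It is *tight almost everywhere for $G$* if it gives mass zero to the set $\boldsymbol{\Theta}^{\perp}$ of non-tight parameter vectors.

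## 3 The tightness of linear PCFGs

The two definitions and two results in this section are due to Cohen and Johnson (2013), and we keep their numbering.

**Definition 1** *A grammar is* linear *if no nonterminal $A$ has a derivation $A\Rightarrow^+\beta$ in which $\beta$ contains two or more occurrences of $A$.*

This is broader than the usual meaning of "linear", since a rule may have several nonterminals on its right-hand side.

**Definition 2** *A nonterminal $A$ is* recursive *if $A\Rightarrow^+\beta$ for some $\beta$ containing $A$. It is* nonterminating *in $(G,\Theta)$ if it is recursive and $Z_A=0$.*

**Lemma 1** *If $G$ is linear and no nonterminal is nonterminating in $(G,\Theta)$, then $Z_A=1$ for every $A\in N$. In particular, $(G,\Theta)$ is tight.*

**Proof:** The claim that every $Z_A$ equals 1 does not involve the start symbol. We prove it by induction on $|N|$, the case $N=\emptyset$ being vacuous.

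Fix any $A\in N$. Form $G'$ by deleting the rules $R_A$ and declaring $A$ a terminal, keeping the other rule probabilities. Derivations in $G'$ are derivations in $G$, so $G'$ is linear. If $B$ is recursive in $G'$, then it is recursive in $G$, so $G$ has a $B$-tree of positive weight. Removing everything below that tree's $A$-nodes leaves a $B$-tree of $G'$ of positive weight. Thus $G'$ has no nonterminating nonterminal, and by induction its $B$-trees have total weight 1 for each nonterminal $B\ne A$.

A *piece* consists of a rule $A\to\beta$ at the root, with a $B$-tree of $G'$ attached at each occurrence in $\beta$ of a nonterminal $B\neq A$. The choices at each occurrence have total weight 1, so the pieces have total weight $\sum_{r\in R_A}\theta_r=1$.

Call the unexpanded occurrences of $A$ in a piece its *holes*. By linearity, a piece has at most one hole. So if the pieces with no hole have total weight $p$, those with one hole have total weight $1-p$.

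Cutting an $A$-tree at all its non-root $A$-nodes gives a chain of $k\ge0$ pieces with one hole, followed by one piece with none. Conversely, each such chain glues together into exactly one $A$-tree, and weights multiply. Hence

$$Z_A=\sum_{k\ge0}(1-p)^k\,p. \tag{1}$$

If $p=0$, then $Z_A=0$ and some piece has a hole, so $A$ is nonterminating, contrary to hypothesis. Therefore $p>0$, and Eq. 1 gives $Z_A=1$. ■

For the main theorem we make Cohen and Johnson's standing assumption that there are no useless nonterminals. We need only its consequence that an $A$-tree exists for each $A\in N$.

**Proposition 1** *If $G$ is linear and has no useless nonterminals, then every continuous prior is tight almost everywhere for $G$.*

**Proof:** If every $\theta_r$ is positive, then every $Z_A$ is positive, so $(G,\Theta)$ is tight by Lemma 1. Hence

$$\boldsymbol{\Theta}^{\perp}\subseteq\bigcup_{r\in R}\{\Theta:\theta_r=0\}.$$

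Each set in this finite union is empty or is a lower-dimensional face of the product of simplices. The union therefore has mass zero under any prior with a density. ■

## 4 Two examples

The first example shows how the proof handles mutual recursion. Consider the linear grammar

$$S\to B\,C\mid a,\qquad B\to S\,C\mid b,\qquad C\to c\,C\mid c,$$

with all rule probabilities positive, and take $A=S$. A piece with a hole consists of the rules $S\to B\,C$ and $B\to S\,C$ together with two arbitrary $C$-trees. The $C$-trees have total weight 1 by induction, so

$$1-p=\theta_{S\to BC}\,\theta_{B\to SC},\qquad p=\theta_{S\to a}+\theta_{S\to BC}\,\theta_{B\to b}.$$

The cycle through $B$ lies inside a single piece, so it needs no separate treatment.

The second example shows where linearity is needed. In the non-linear grammar $S\to S\,S\mid a$, the two pieces still have total weight 1, but one of them has two holes. The pieces of a tree then need not form a chain, and Eq. 1 fails in general. Indeed, this is the standard example of a grammar that is non-tight when $\theta_{S\to SS}>1/2$.

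## 5 Conclusion

We proved Cohen and Johnson's theorem with one induction and one geometric series. Their fixed-parameter criterion is recovered in full: it holds for rules of any length, including unary and empty rules, and for parameter vectors with zero entries. The theorem holds because, from the point of view of any one nonterminal, a tree of a linear grammar is a chain of pieces, and each piece has the same positive probability of being the last.
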